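# White Noise Maximizes the Order of the Robustness Gap in Gaussian Models of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmon, Raghunathan, Schmidt, Liang and Duchi studied a $d$-dimensional Gaussian model with white noise. There, $n_0$ labels give standard accuracy, robustness takes about $\sqrt{n_0d}$ examples, and the extra examples may be unlabeled. We ask how far this gap can be widened by changing the signal and the noise.

We consider classes $\mathcal N(\pm\mu,\Sigma)$ with arbitrary $\mu$ and $\Sigma\succ0$, known to the learner only up to a rotation. Perturbations are Euclidean, with radius at most a fixed fraction of the largest feasible one. Target errors are fixed, and we allow an arbitrarily small constant slack in error and radius.

For each such model we determine the standard sample complexity up to a constant factor. We also give a formula that is the exact threshold for robust learning whenever it exceeds the standard complexity by a large constant factor. Both lower bounds hold for all learners and all classifiers. A least-squares estimator meets the robust threshold with unlabeled examples and only the standard order of labels. Consequently the gap is always $O(\sqrt{d/n_0})$, the order attained by white noise. It is $O(\log d)$ when the noise eigenvalues are $1/j$, and $O(1)$ when they are $j^{-a}$ with $a>1$.

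## 1 Introduction

A well-known explanation for the difficulty of adversarial robustness is that it needs more data than accuracy does. Schmidt et al. [2] proved this for two Gaussian classes with white noise. Carmon et al. [1] then showed that the additional data need no labels. In their scaling, $n_0$ labels give nontrivial standard accuracy, and self-training on $288\epsilon^2\sqrt{n_0d}$ unlabeled examples gives robustness to perturbations of size $\epsilon$.

The robust sample size in this result is the geometric mean of the standard sample size and the dimension. It is natural to expect that a better example would have a larger gap. Correlated noise creates directions of tiny variance that predict the label almost perfectly and are easy to attack. On the other hand, real inputs have decaying spectra, and it is unclear whether any gap survives such decay. We answer both questions by solving each Gaussian model separately, for learners that do not know its orientation.

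The first part of the paper proves lower bounds. Standard learning is governed by a sum of *squared* noise eigenvalues, capped at a scale set by the signal (Theorem 1). Robust learning is governed by the capped sum $T$ of the eigenvalues themselves (Theorem 2). When there is a large gap, having only $N$ examples has a simple effect: it enlarges the adversary's ball into an ellipsoid with shape matrix
$$r^2\left(I+\tfrac TN\,\Gamma^{-1}\right),$$
where $r$ is the radius and $\Gamma$ is the second moment of the inputs.

The second part shows that this description is exact and that unlabeled examples attain it (Theorem 3). The Cauchy–Schwarz inequality between the two sums then gives the geometric-mean bound for every model (Corollary 4). That inequality is an equality for a flat spectrum. Thus no change of $\mu$ or $\Sigma$ improves the order of the gap in [1], while spectral decay reduces it.

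Section 2 fixes notation and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. All proofs are in the supplementary material.

## 2 Setup

**Semisupervised classification task.** The label $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and $\Gamma=\Sigma+\mu\mu^\top$. A learner receives $n$ labeled and $\tilde n$ unlabeled independent examples. It may be randomized and may return any measurable classifier. We write $\|v\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $Q$ for the standard Gaussian upper tail.

**Error metrics.** The robust error at radius $r$ is
$$\mathrm{err}_r(f)=\mathbb P\big(\exists x':\ \|x'-x\|\le r,\ f(x')\ne y\big).$$
The standard error is $\mathrm{err}_0$. Robustness at radius $r$ implies $\ell_\infty$ robustness at radius $r/\sqrt d$. The $\ell_\infty$ upper bounds of [1] are proved through this inclusion.

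**Unknown orientation.** All training and test inputs are multiplied by one unknown orthogonal matrix $O$. The learner may know $(\mu,\Sigma)$, and we study
$$\mathcal R_r(n,\tilde n)=\inf_{\text{learners}}\ \sup_O\ \mathbb E\,\mathrm{err}_r(\hat f).$$
For white noise this means that $\|\mu\|$ and the noise level are known and the direction of $\mu$ is not. We never maximize over spectra, or over the position of $\mu$ relative to the eigenvectors.

## 3 Theoretical results

**Parameter setting.** Fix $0<t<s$ and $\delta\in(0,1)$. The standard target error is $Q(s)$ and the robust target error is $Q(t)$. These may be arbitrarily close. Unless indicated otherwise, constants $c,C>0$ depend only on $s,t,\delta$.

We assume that the Bayes error is below $Q(s)$, that is, $\|\mu\|_{\Sigma^{-1}}>s$. The largest radius at which a linear classifier has robust error $Q(s)$ is then
$$R=\max_{w\neq0}\frac{\mu^\top w-s\|w\|_\Sigma}{\|w\|}>0 .$$
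Throughout, $r=\epsilon R$ with $0<\epsilon\le t/s$.

**Effective dimensions.** Let $\kappa>0$ be the unique solution of $\mu^\top(\Sigma+\kappa I)^{-1}\mu=s^2$. Define
$$b_j=\frac{\lambda_j}{\lambda_j+\kappa},\qquad D_1=\sum_jb_j,\qquad D_2=\sum_jb_j^2,\qquad T=\kappa D_1 .$$
The two sample sizes in our results are
$$N_{\rm std}=1+D_2,\qquad N_{\rm rob}=\frac T\tau,\quad\text{where}\quad
\tau=\max_{w\ne0}\frac{r^{-2}\big(\mu^\top w-t\|w\|_\Sigma\big)_+^2-\|w\|^2}{\|w\|^2_{\Gamma^{-1}}}. \tag{1}$$
Lemma 1 shows that $\tau>0$. Equivalently, $N_{\rm rob}$ is the least real $N$ for which some linear classifier has error at most $Q(t)$ against the ellipsoid of the introduction.

### 3.1 Supervised learning in general Gaussian models

We begin with standard accuracy.

**Theorem 1.** *There are $c,C$ such that, for every model as above,*
$$1\le n+\tilde n\le cN_{\rm std}\ \Rightarrow\ \mathcal R_0(n,\tilde n)\ge Q(s)-\delta,$$
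$$n\ge CN_{\rm std}\ \Rightarrow\ \mathcal R_0(n,0)\le Q(s)+\delta .$$

The lower bound holds however small the Bayes error is. It says that highly predictive directions of very low variance offer no shortcut, because larger noise directions hide them.

For robust accuracy, the lower bound loses no constant factor in the sample size.

**Theorem 2.** *There is $C$ such that, if $N_{\rm rob}\ge CN_{\rm std}$, then*
$$n+\tilde n\le N_{\rm rob}\ \Rightarrow\ \mathcal R_{(1+\delta)r}(n,\tilde n)\ge Q(t)-\delta .$$
*The same bound holds for $\ell_\infty$ perturbations of radius $2(1+\delta)r\sqrt{(\log d)/d}$.*

We prove the lower bounds in Sections A.3 and A.4. After averaging over $O$, a classifier sees a test point only through its norm and its projection on the span of the training inputs. We remove from the test point a part of the signal that may be much longer than $r$. We then rotate the result around the training span until it lands within $(1+\delta)r$ of the original point. The averaged classifier cannot detect this rotation. For Theorem 1 there is no adversary, and we show that the noise alone conceals the removal.

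### 3.2 Semisupervised learning in general Gaussian models

Let $X\in\mathbb R^{\tilde n\times d}$ have the unlabeled examples as rows. We fit the labels by a combination of these rows:
$$\hat a=\arg\min_{a\in\mathbb R^{\tilde n}}\ \frac1n\sum_{i=1}^n\big(y_i-x_i^\top X^\top a\big)^2+\rho\|X^\top a\|^2+\gamma\tilde n\|a\|^2,\qquad \hat w=X^\top\hat a. \tag{2}$$
The classifier is $f_{\hat w}(x)=\operatorname{sign}(\hat w^\top x)$, and computing it takes one linear solve. The first penalty enforces robustness. The second keeps the number of labels small.

**Theorem 3.** *There is $C$ such that, for every model as above, some $\rho,\gamma>0$ that do not depend on $O$ give, in every orientation,*
$$n\ge CN_{\rm std},\quad \tilde n\ge\max\{N_{\rm rob},\,CN_{\rm std}\}\ \Rightarrow\ \mathbb E\,\mathrm{err}_{(1-\delta)r}(f_{\hat w})\le Q(t)+\delta .$$

There are therefore two cases. If $N_{\rm rob}=O(N_{\rm std})$, the robust target costs only $O(N_{\rm std})$ examples. If $N_{\rm rob}$ is much larger, it is the threshold for supervised learners, and unlabeled examples reach the same threshold. We prove Theorem 3 in Section A.5.

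### 3.3 The largest possible gap

It remains to compare the two sample sizes.

**Proposition 1.** *We have $N_{\rm rob}\le C\epsilon^2D_1\le C\epsilon^2\sqrt{dN_{\rm std}}$. If $\mu$ is an eigenvector of $\Sigma$ with eigenvalue at most $\kappa$, then also $N_{\rm rob}\ge c\epsilon^2D_1$.*

Theorems 1 and 3 now give a statement that does not mention the spectrum.

**Corollary 4.** *Suppose that $n_0\ge1$ labels suffice for standard accuracy, in the sense that $\mathcal R_0(n_0,0)<Q(s)-\delta$. Then, for $r=\epsilon R$ with $0<\epsilon\le t/s$,*
$$n\ge Cn_0,\quad \tilde n\ge C\big(n_0+\epsilon^2\sqrt{n_0d}\big)\ \Rightarrow\ \mathcal R_{(1-\delta)r}(n,\tilde n)\le Q(t)+\delta .$$

**White noise.** The model of [1] has $\Sigma=\sigma^2I$, $\sigma^2=\sqrt{n_0d}$ and $\|\mu\|^2=d$. As $d/n_0\to\infty$ we have $R\sim\sqrt d$, so our $\epsilon$ agrees with theirs, and
$$N_{\rm std}=1+s^4n_0,\qquad N_{\rm rob}\sim\frac{\epsilon^2}{1-\epsilon^2}\sqrt{n_0d}. \tag{3}$$
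When $\epsilon^2\sqrt{d/n_0}$ is large, as in [1], Theorem 2 shows that Corollary 4 is tight. With a constant factor more labels, the constant 288 of [1] can be brought arbitrarily close to $1/(1-\epsilon^2)$. It cannot go lower for Euclidean robustness, even if all examples are labeled.

**Decaying spectra.** For power laws the gap has four regimes.

**Corollary 5.** *Let $\lambda_j=j^{-a}$. For every admissible $\mu$ we have $N_{\rm rob}/N_{\rm std}\le C\epsilon^2G$, with $G$ as below. For each $\kappa\in[\lambda_d,\lambda_1]$, some $\mu$ attains this order. The constants may also depend on $a$.*

| Decay | $0<a<\frac12$ | $\frac12<a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|---|
| $G$ | $(d/N_{\rm std})^{1/2}$ | $(d/N_{\rm std})^{1-a}$ | $\log(4d/N_{\rm std})$ | $1$ |

**Unknown orientation is necessary.** Take $\Sigma=I$ and $\|\mu\|=2s$. Append a coordinate that is not rotated, with mean $yr$ and tiny variance. This coordinate gives almost perfect standard accuracy without data, but the adversary can cancel its mean. Apply Theorem 1 to the other coordinates, with a small constant in place of $s$. It shows that robust error bounded away from $1/2$ needs $\Omega(d)$ examples. So Corollary 4 can fail if the learner is told where a fragile feature lies.

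## 4 Related work

**Robustness in Gaussian models.** The closest work is [1, 2]. Uesato et al. [3] and Zhai et al. [4] also used unlabeled data to close the white-noise gap. Bhagoji et al. [5] found the optimal robust error for known Gaussian classes, and for learning the mean under a Gaussian prior. We regard the supervised white-noise case of (3) as essentially known from their work. Dan et al. [6] obtained minimax excess-risk rates proportional to $d/n$ with unknown covariance, taking the worst case over models. Javanmard and Soltanolkotabi [7] computed the asymptotic performance of adversarial training. To our knowledge, no earlier result gives a threshold for all learners in each individual model, or bounds the gap over all means and covariances.

**Other models.** Deng et al. [8] extended the $\sqrt d$ gap, and the benefit of unlabeled data, to Lipschitz images of Gaussians. Attias et al. [9] characterized label complexity in robust PAC learning. Bhattacharjee et al. [10] found a gap of order $d$ for linear classification of well-separated, non-Gaussian data.

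**Effective dimensions.** Sabato et al. [11] characterized the sample complexity of margin-error minimization by a quantity comparable to $D_1$. Sums of squared eigenvalues appear in analyses of benign overfitting [12] and of anisotropic Gaussian classification [13, 14]. Hao and Zhang [15] showed that benignly overfitting ridge estimators can be adversarially fragile. The relevance of the two sums is therefore known. Our contribution is the matching bounds for arbitrary classifiers, the threshold (1), and the resulting limit on the gap.

**Techniques.** Lower bounds through rotation invariance and the training span go back to Ng [16] and Warmuth and Vishwanathan [17]. An adversary that cancels the learned signal appears in [2]. The Gram matrix estimate in Lemma 2 is of the kind used in [12], and resolvent formulas for random projections appear in [18]. Estimator (2) combines similarity features [19] with Nyström regression [20].

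## 5 Conclusion

Among Gaussian models of unknown orientation, the example of Carmon et al. already has a gap of the largest order, and unlabeled data closes the gap in all of them. A polynomial gap requires a slowly decaying spectrum. The roughly $1/f^2$ power spectrum of natural images [21] corresponds to $a\approx1$, and at $a=1$ the gap is at most logarithmic. This suggests that explanations of a large gap for images should involve non-Gaussian structure or the learner's knowledge of the pixel basis.

Two questions remain. Our $\ell_\infty$ bounds differ by a factor of order $\sqrt{\log d}$ in the radius. Also, our constants depend on the target errors, so we do not treat errors that vanish with $d$.

# Supplementary Material

## A Theoretical results

In the proofs of the theorems, $\xi\in(0,1/4)$ is a small constant depending on $s,t,\delta$. We choose it first, and then take $C$ large and $c$ small. Matrix norms are operator norms.

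### A.1 Error probabilities and the size of the threshold

A linear classifier has
$$\mathrm{err}_r(f_w)=Q\left(\frac{\mu^\top w-r\|w\|}{\|w\|_\Sigma}\right). \tag{4}$$
If $x\mid y\sim\mathcal N(ym,\Sigma)$, every randomized classifier has standard error at least $Q(\|m\|_{\Sigma^{-1}})$.

The vector $w_0=(\Sigma+\kappa I)^{-1}\mu$ satisfies
$$\mu=\Sigma w_0+\kappa w_0,\qquad \mu^\top w_0=\|w_0\|_\Sigma^2+\kappa\|w_0\|^2=s^2. \tag{5}$$
Hence $\mu^\top w\le s\|w\|_\Sigma+s\sqrt\kappa\|w\|$ for every $w$. It follows that $R\le s\sqrt\kappa$ and $r\le t\sqrt\kappa$. We will also use $\lambda_j\ge\kappa b_j$.

**Lemma 1.** *There is $C_1=C_1(s,t)$ with $r^2\tau\ge\kappa^2/C_1$.*

*Proof.* Put $\beta=(s-t)/(4s)$. We first find $w_1$ with
$$\mu^\top w_1=1,\qquad t\|w_1\|_\Sigma+r\|w_1\|\le1-2\beta,\qquad \|w_1\|\le\frac2{(s-t)\sqrt\kappa}.$$
If $r\le(s-t)\sqrt\kappa/2$, then $w_1=w_0/s^2$ works by (5). Otherwise take the maximizer defining $R$, scaled so that $\mu^\top w_1=1$. It satisfies $s\|w_1\|_\Sigma+R\|w_1\|=1$. Thus $t\|w_1\|_\Sigma+r\|w_1\|\le t/s$ and $\|w_1\|\le1/r$, as required.

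For $\eta>0$ let $w=\Gamma(\Gamma+\eta\kappa I)^{-1}w_1$. Since $\sqrt u/(u+\eta\kappa)\le1/(2\sqrt{\eta\kappa})$ for $u\ge0$,
$$\|w\|\le\|w_1\|,\qquad \|w-w_1\|_\Gamma\le\frac{\sqrt\eta}{s-t},\qquad \|w\|_{\Gamma^{-1}}\le\frac1{(s-t)\sqrt\eta\,\kappa}.$$
Choose $\eta$ so that $(1+t)\sqrt\eta/(s-t)=\beta$. Both $|\mu^\top v|$ and $\|v\|_\Sigma$ are at most $\|v\|_\Gamma$, so $\mu^\top w-t\|w\|_\Sigma\ge r\|w\|+\beta$. Substituting in (1) gives $r^2\tau\ge\beta^2(s-t)^2\eta\kappa^2$. ∎

By the definition of $\tau$, every $w$ satisfies
$$\mu^\top w\le t\|w\|_\Sigma+r\sqrt{\|w\|^2+\tau\|w\|_{\Gamma^{-1}}^2}. \tag{6}$$
Since $\tau>0$, equality holds at a maximizer $w_*$ of (1), which we scale so that $\mu^\top w_*=1$.

*Proof of Proposition 1.* Lemma 1 and $r\le\epsilon s\sqrt\kappa$ give
$$N_{\rm rob}\le C_1r^2D_1/\kappa\le C_1s^2\epsilon^2D_1. \tag{7}$$
Cauchy–Schwarz gives $D_1\le\sqrt{dD_2}$.

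Now suppose $\Sigma\mu=\lambda\mu$. Projecting $w$ onto the line through $\mu$ preserves $\mu^\top w$ and increases none of the three norms in (1). Therefore $\|\mu\|^2=s^2(\lambda+\kappa)$ and
$$R=\|\mu\|-s\sqrt\lambda,\qquad \tau=(\lambda+\|\mu\|^2)\left(\frac{(\|\mu\|-t\sqrt\lambda)^2}{r^2}-1\right). \tag{8}$$
If $\lambda\le\kappa$, then $R\ge(\sqrt2-1)s\sqrt\kappa$. So $\tau\le C\kappa/\epsilon^2$, which is the reverse bound. ∎

### A.2 Concentration and symmetry

We use two standard estimates, with a universal constant $K$.

**(F1)** Let $g_j\sim\mathcal N(0,I_N)$ be independent, $p_j\in[0,1]$ and $D=\sum_jp_j$. Then
$$\mathbb E\Big\|\sum_jp_jg_jg_j^\top-DI\Big\|\le K(\sqrt{ND}+N).$$
This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere.

**(F2)** Let $u_1,\dots,u_n$ be i.i.d. Gaussian vectors with $B=\mathbb Eu_1u_1^\top\preceq I$. Then
$$\mathbb E\Big\|\frac1n\sum_iu_iu_i^\top-B\Big\|\le K\left(\sqrt{\frac{\operatorname{tr}B}n}+\frac{\operatorname{tr}B}n\right).$$
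The centered case is in [22]. A nonzero mean adds at most $2\sqrt{\operatorname{tr}B/n}$, because $\|\mathbb Eu_1\|\le1$ and the sample mean $\bar u$ satisfies $\mathbb E\|\bar u-\mathbb Eu_1\|^2\le\operatorname{tr}B/n$.

**Lemma 2.** *Let $U$ have $N\ge1$ independent $\mathcal N(\mu,\Sigma)$ rows. Let $A\succeq0$ and $\eta>0$, and put $D=\sum_j\min\{\alpha_j/\eta,1\}$, where the $\alpha_j$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. There is $K_\xi$, depending only on $\xi$, such that if $D\ge K_\xi N$, then with probability at least $1-\xi$,*
$$UAU^\top\succeq(1-\xi)\eta D\,I .$$

*Proof.* Let $A'=A-A\mu\mu^\top A/(\mu^\top A\mu)$, or $A'=A$ if $A\mu=0$. Then $0\preceq A'\preceq A$ and $A'\mu=0$. So $UA'U^\top$ has the law of $\sum_j\alpha'_jg_jg_j^\top$, where the $\alpha_j'$ are the eigenvalues of $\Sigma^{1/2}A'\Sigma^{1/2}$. By interlacing, the weights $p_j=\min\{\alpha_j'/\eta,1\}$ have sum between $D-1$ and $D$. Apply (F1) and Markov's inequality. ∎

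In the lower bounds we label all training examples, which only helps the learner, and draw $O$ from Haar measure. Let $S$ be the training sample before rotation, $V$ the span of its inputs, and $P_V$ the orthogonal projection on $V$. For a learner $\mathsf A$, define
$$\phi_S(x)=\mathbb P\big(\mathsf A[OS](Ox)=1\mid S\big).$$
We view $\phi_S$ as a randomized classifier. Its error on any test input that is independent of $O$ and of the learner's randomness equals the learner's average error on the rotated input.

**Lemma 3.** *The value $\phi_S(x)$ depends on $x$ only through $P_Vx$ and $\|x\|$.*

*Proof.* If $x$ and $x'$ agree in both, some orthogonal $H$ fixes $V$ pointwise and maps $x$ to $x'$. Then $HS=S$, and $OH$ has the law of $O$. ∎

### A.3 Lower bound for standard error

The next lemma will show that the norm of the test point does not help the classifier. We write TV for the total variation distance between laws.

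**Lemma 4.** *Let $z$ be Gaussian, with any mean and with covariance eigenvalues $\ell_1\ge\ell_2\ge\cdots$. For every real $\Delta$,*
$$\mathrm{TV}\big(\|z\|^2,\ \|z\|^2+\Delta\big)\le|\Delta|\Big(\sum_{j\ge6}\ell_j^2\Big)^{-1/2}.$$

*Proof.* Up to a constant, $\|z\|^2$ is a sum of independent noncentral $\chi_1^2$ variables with weights $\ell_j$. We use two decompositions in law.

- A noncentral $\chi_1^2$ is a central $\chi_1^2$ plus an independent variable, by its Poisson mixture representation.
- For $0<\ell'\le\ell$, the variable $\ell\chi_1^2$ is $\ell'\chi_1^2$ plus an independent variable. Indeed, its Lévy density $e^{-u/(2\ell)}/(2u)$ increases with $\ell$.

Group the weights in consecutive blocks of six and lower each to the minimum of its block. This writes $\|z\|^2$, in law, as $Y=\sum_i\ell_{6i}Y_i$ plus an independent variable, where the $Y_i$ are independent $\chi_6^2$ variables. Adding an independent variable does not increase TV, so it suffices to treat $Y$.

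The Fisher information $I=\int(p')^2/p$ of the $\chi_6^2$ density is $1/4$. Stam's inequality [23] states that $1/I$ is superadditive over independent sums. Hence
$$1/I(Y)\ge4\sum_i\ell_{6i}^2\ge\tfrac23\sum_{j\ge6}\ell_j^2 .$$
Finally, $\mathrm{TV}(Y,Y+\Delta)\le\frac{|\Delta|}2\int|p_Y'|\le\frac{|\Delta|}2\sqrt{I(Y)}$. ∎

*Proof of the lower bound in Theorem 1.* Let $N=n+\tilde n$, and let $U$ have rows $y_ix_i$. Since $1\le N\le c(1+D_2)$, taking $c$ small makes $D_2/N$ as large as we wish.

*Replacing the fragile signal.* Put $A=\Sigma(\Sigma+\kappa I)^{-2}$. The eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$ are $b_j^2$. Lemma 2 with $\eta=1$ gives $UAU^\top\succeq(D_2/2)I$ with probability at least $1-\xi$. On this event define
$$e=\kappa w_0,\qquad h=AU^\top(UAU^\top)^{-1}Ue .$$
Then $Uh=Ue$ and $h^\top A^{-1}h\le2\kappa^2\|Uw_0\|^2/D_2$. By (5), $\mathbb E\|Uw_0\|^2\le N(s^2+s^4)$. So, with probability at least $1-2\xi$,
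$$h^\top A^{-1}h=\|h\|_\Sigma^2+2\kappa\|h\|^2+\kappa^2\|h\|_{\Sigma^{-1}}^2\le\xi^2\kappa^2. \tag{9}$$
Fix a training sample for which this holds. For a test pair $(x,y)$, set
$$z=x-ye,\qquad \bar x=z+yh .$$
Given $y$, these are Gaussian with covariance $\Sigma$ and means $y\Sigma w_0$ and $y(\Sigma w_0+h)$. By (5) and (9), every classifier has error at least $Q(s+\xi)$ on $\bar x$.

*Comparing the two test points.* We have $Ux=U\bar x$, so $P_Vx=P_V\bar x$. The squared norms differ by
$$\Delta=2y(e-h)^\top z+\|e\|^2-\|h\|^2 .$$
By (5) and (9), $\|e-h\|_\Sigma\le\kappa(s+1)$, $\|e\|^2\le\kappa s^2$ and $\|h\|^2\le\kappa$. Also $\mathbb E|v^\top z|\le(s+1)\|v\|_\Sigma$ for every $v$. Thus $\mathbb E|\Delta|\le3\kappa(s+1)^2$.

Condition on $y$, $Uz$, $e^\top z$ and $h^\top z$. The common projection is now fixed. The variables $\|x\|^2$ and $\|\bar x\|^2$ are translates of $\|z\|^2$ by constants that differ by $\Delta$. The conditional law of $z$ is Gaussian, and its covariance is $\Sigma$ minus a positive semidefinite matrix of rank at most $N+2$. By interlacing, its eigenvalues satisfy
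$$\sum_{j\ge6}\ell_j^2\ge\sum_{j\ge N+8}\lambda_j^2\ge\kappa^2(D_2-N-7).$$
By Lemmas 3 and 4, the errors of $\phi_S$ on $x$ and on $\bar x$ differ by at most $3(s+1)^2/\sqrt{D_2-N-7}\le\xi$. Averaging over $S$, the learner has error at least $Q(s+\xi)-3\xi\ge Q(s)-\delta$. ∎

### A.4 Lower bound for robust error

*Proof of Theorem 2.* Give the learner $N-1=\lfloor N_{\rm rob}\rfloor$ labeled examples. By (7) and the assumption $N_{\rm rob}\ge CN_{\rm std}$, the ratio $N/D_1$ is at most $2C_1s^2$. Moreover, taking $C$ large makes $1/N_{\rm rob}$, $1/D_1$ and $D_2/D_1$ as small as we wish.

*Splitting the signal.* The right side of (6) is the support function of a compact convex set, and (6) says that this set contains $\mu$. Explicitly,
$$\mu=m+e_1+e_2,\qquad \|m\|_{\Sigma^{-1}}\le t,\qquad \|e_1\|^2+\|e_2\|_\Gamma^2/\tau\le r^2. \tag{10}$$
Put $e=e_1+e_2=\mu-m$. We have $e_1^\top e\le(r^2+\|e\|^2)/2$ and
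$$e_2^\top e=e_2^\top\mu-e_2^\top m\le(1+t)\|e_2\|_\Gamma\le(1+t)r\sqrt\tau .$$
Adding these gives $\|e\|^2\le r^2+2(1+t)r\sqrt\tau$. Since $r\le t\sqrt\kappa$,
$$\frac{\|e\|^2}{\sqrt T}\le r\left(\frac t{\sqrt{D_1}}+\frac{2(1+t)}{\sqrt{N_{\rm rob}}}\right)\le\xi r. \tag{11}$$

*The sample span contains little of $e$.* Let $U$ have $N$ rows: the signed training inputs $y_ix_i$, followed by the signed test input $yx$. Let $W$ be its row space, and let $\Pi$ be the orthogonal projection on $e_1^\perp$.

We apply Lemma 2 with $A=\Pi$ and $\eta=\eta_0\kappa$. Interlacing, $\lambda_j\ge\kappa b_j$ and $\min\{b,\eta_0\}\ge b-b^2/\eta_0$ give
$$\eta D\ge\kappa\,(D_1-D_2/\eta_0-\eta_0).$$
Choose the constant $\eta_0$ so small that $D_1/(2\eta_0)\ge K_\xi N$. Then take $C$ so large that the displayed bound is at least $(1-\xi)T$. The lemma applies, and with probability at least $1-\xi$,
$$U\Pi U^\top\succeq T'I,\qquad T'=(1-\xi)^2T. \tag{12}$$
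For $v=U^\top a$ we then have
$$\|v\|^2\ge\|(I-\Pi)v\|^2+T'\|a\|^2,\qquad v^\top e\le\|(I-\Pi)v\|\,\|e_1\|+\|a\|\,\|Ue_2\| .$$
Cauchy–Schwarz yields $\|P_We\|^2\le\|e_1\|^2+\|Ue_2\|^2/T'$.

The entries of $Ue_2$ are independent Gaussians with second moment $\|e_2\|_\Gamma^2$ and fourth moment at most $3\|e_2\|_\Gamma^4$. Also $N\le(1+\xi)N_{\rm rob}$. By Chebyshev's inequality, $\|Ue_2\|^2\le(1+\xi)^2N_{\rm rob}\|e_2\|_\Gamma^2$ with probability at least $1-\xi$. Since $N_{\rm rob}/T=1/\tau$, (10) gives
$$\|P_We\|\le\frac{1+\xi}{1-\xi}\,r. \tag{13}$$

*The attack.* Write $v_\perp=v-P_Vv$. Define
$$\bar x=x-ye,\qquad x'=P_V\bar x+\|\bar x_\perp\|\,\frac{x_\perp}{\|x_\perp\|},$$
with $x'=\bar x$ if $x_\perp=0$. The points $x'$ and $\bar x$ have the same norm and the same projection on $V$. By Lemma 3, $\phi_S(x')=\phi_S(\bar x)$. Given $S$ and $y$, we have $\bar x\sim\mathcal N(ym,\Sigma)$. So the learner misclassifies $Ox'$ with probability at least $Q(t)$.

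It remains to bound $\|x'-x\|$ when (12) and (13) hold. We can write $x_\perp=U^\top a$ with $|a_N|=1$, so $\|x_\perp\|\ge\sqrt{T'}$. Since $x\in W$, we have $x-P_W\bar x=yP_We$. Therefore
$$P_W\bar x=P_V\bar x+q\,\frac{x_\perp}{\|x_\perp\|},\qquad q\ge\sqrt{T'}-\|P_We\|\ge\frac{\sqrt T}2,$$
where the last step uses that $r/\sqrt T\le t/\sqrt{D_1}$ is small. Moreover, $\|\bar x_\perp\|^2=q^2+\|e-P_We\|^2$. By (11),
$$\|x'-P_W\bar x\|=\|\bar x_\perp\|-q\le\frac{\|e\|^2}{2q}\le\xi r .$$
Together with (13), this gives $\|x'-x\|\le(1+\delta)r$ with probability at least $1-2\xi$. The expected robust error is thus at least $Q(t)-2\xi$.

For the $\ell_\infty$ statement, $x'-x$ is independent of $O$, so $O(x'-x)$ has a uniform direction. A uniform unit vector $v$ satisfies $\mathbb P(\|v\|_\infty>u)\le2de^{-du^2/2}$. Taking $u=2\sqrt{(\log d)/d}$ costs probability $2/d$. This is at most $\xi$, because $d\ge D_1$. ∎

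### A.5 Performance of the semisupervised estimator

*Proof of Theorem 3.* The estimator commutes with rotations, so we take $O=I$.

*Choice of penalties.* Let $p_0=t\|w_*\|_\Sigma$. Equality in (6) says that
$$1-p_0=r\sqrt{\|w_*\|^2+\tau\|w_*\|_{\Gamma^{-1}}^2}.$$
In particular, Lemma 1 gives $\|w_*\|_{\Gamma^{-1}}^2\le C_1/\kappa^2$. Set
$$p=\frac{p_0+\xi}{1+2\xi},\qquad \nu=\frac p{t^2},\qquad \rho=\frac{\nu r^2}{1-p},\qquad \gamma=\frac{\xi\nu\kappa^2}{2C_1}.$$
Both $p$ and $1-p$ are at least $\xi/2$. So $\nu$ and $\gamma/\kappa^2$ lie between positive constants, and $\rho\le2\kappa/\xi$. By Cauchy–Schwarz, every $w$ satisfies
$$(t\|w\|_\Sigma+r\|w\|)^2\le\big(\|w\|_\Sigma^2+\rho\|w\|^2\big)/\nu. \tag{14}$$
Also,
$$\|w_*\|_\Sigma^2+\rho\|w_*\|^2+\rho\tau\|w_*\|_{\Gamma^{-1}}^2=\nu\left(\frac{p_0^2}p+\frac{(1-p_0)^2}{1-p}\right)\le(1+2\xi)\nu. \tag{15}$$

Given $X$, and writing $w=X^\top a$, the expectation of the objective in (2) is
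$$L(a)=(1-\mu^\top w)^2+J(a),\qquad J(a)=\|w\|_\Sigma^2+\rho\|w\|^2+\gamma\tilde n\|a\|^2 .$$

*Step 1: the unlabeled span contains a good classifier.* Let $F$ be a matrix whose columns form a basis for the span of

- the eigenvectors of $\Sigma$ with eigenvalue above $\kappa$, and
- the vectors $\Sigma^{-1}\mu$, $\Sigma^{-1}w_*$, $\mu$, $w_*$ and $\Sigma w_*$.

It has at most $4D_2+5\le5N_{\rm std}$ columns. Let $P=\Sigma F(F^\top\Sigma F)^{-1}F^\top$. Then $P\mu=\mu$, $Pw_*=w_*$, $F^\top(I-P)=0$ and $P\Sigma(I-P)^\top=0$.

Consequently $(I-P)x$ is independent of $Px$, and it is orthogonal to $\mu$, $w_*$ and $\Sigma w_*$. Its law is $\mathcal N(0,\Sigma')$, where $\Sigma'$ is the conditional covariance of the noise given its inner products with the columns of $F$. Conditioning on more functionals reduces covariance. So $\Sigma'$ is dominated by the part of $\Sigma$ with eigenvalues at most $\kappa$. These eigenvalues satisfy $\lambda_j\le\kappa(b_j+2b_j^2)\le2\kappa b_j$, and hence
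$$\operatorname{tr}\Sigma'\le T+2\kappa D_2,\qquad \operatorname{tr}(\Sigma'^2)\le\operatorname{tr}(\Sigma\Sigma')\le4\kappa^2D_2. \tag{16}$$

Multiplying an input by its label makes it Gaussian and preserves its outer product. We may therefore apply (F2) to the rows $\tilde x_i$ of $X$, projected by $P$ and whitened on its range. Since $\tilde n\ge CN_{\rm std}$, with probability at least $1-\xi$,
$$\frac1{\tilde n}PX^\top XP^\top\succeq\frac{P\Gamma P^\top}{1+\xi}.$$
On this event, let $\bar a$ be the minimum-norm solution of $PX^\top a=w_*$. Because $f^\top w_*=(P^\top f)^\top w_*$,
$$\|\bar a\|^2=\sup_{f:\,P^\top f\ne0}\frac{(f^\top w_*)^2}{\|XP^\top f\|^2}\le\frac{1+\xi}{\tilde n}\|w_*\|_{\Gamma^{-1}}^2 .$$
The vector $\bar a$ depends only on the $P\tilde x_i$. Thus $X^\top\bar a=w_*+\|\bar a\|\zeta$, where $\zeta\sim\mathcal N(0,\Sigma')$ given these projections. By (16) and the Markov and Chebyshev inequalities, there is $C_2=C_2(\xi)$ such that, with probability at least $1-\xi$,
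$$\|\zeta\|^2\le T+C_2\kappa N_{\rm std},\qquad \|\zeta\|_\Sigma^2\le C_2\kappa^2N_{\rm std}.$$

The orthogonality relations give $\mu^\top X^\top\bar a=1$ and remove all cross terms in $J(\bar a)$. Using $T/\tilde n\le\tau$, we get
$$J(\bar a)\le\|w_*\|_\Sigma^2+\rho\|w_*\|^2+(1+\xi)\|w_*\|_{\Gamma^{-1}}^2\left(\rho\tau+\gamma+\frac{C_2(\kappa^2+\rho\kappa)N_{\rm std}}{\tilde n}\right).$$
The term with $\gamma$ contributes at most $\xi\nu$. So does the last term, when $C$ is large. By (15), $J(\bar a)\le(1+6\xi)\nu$.

Let $\psi(u)=\min_z\{(1-z)^2+z^2u\}=u/(1+u)$. Optimizing over multiples of $\bar a$ shows that, with probability at least $1-2\xi$,
$$\min_aL(a)\le\psi\big((1+6\xi)\nu\big). \tag{17}$$

*Step 2: few labels suffice to find it.* Put
$$H=X(\Gamma+\rho I)X^\top+\gamma\tilde nI,\qquad u_i=H^{-1/2}Xy_ix_i .$$
Given $X$, the $u_i$ are i.i.d. Gaussian, with second moment $B=H^{-1/2}X\Gamma X^\top H^{-1/2}\preceq I$. Denote their conditional mean by $u_*$, so that $\|u_*\|\le1$.

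The matrix $M=\Gamma^{1/2}X^\top X\Gamma^{1/2}/\tilde n$ has mean $\Gamma^2$ and the same nonzero eigenvalues as $X\Gamma X^\top/\tilde n$. Hence $\operatorname{tr}B\le\operatorname{tr}[M(M+\gamma I)^{-1}]$, and the right side is concave in $M$. Jensen's inequality and interlacing give
$$\mathbb E\operatorname{tr}B\le\operatorname{tr}[\Gamma^2(\Gamma^2+\gamma I)^{-1}]\le1+\sum_j\frac{\lambda_j^2}{\lambda_j^2+\gamma}\le1+\Big(1+\frac{\kappa^2}\gamma\Big)D_2 .$$
This is at most a constant times $N_{\rm std}$, however large $\tilde n$ is.

Let $E=\frac1n\sum_iu_iu_i^\top-B$ and $\bar u=\frac1n\sum_iu_i$. For any constant $\xi_1\le1/2$, (F2) and Markov's inequality show that, for $C$ large,
$$\|E\|\le\xi_1\quad\text{and}\quad\|\bar u-u_*\|\le\xi_1$$
with probability at least $1-\xi$. The normal equations for (2) read $H^{1/2}\hat a=(I+E)^{-1}\bar u$. Therefore
$$L(\hat a)-\min_aL(a)=\|H^{1/2}\hat a-u_*\|^2=\|(I+E)^{-1}(\bar u-u_*-Eu_*)\|^2\le16\xi_1^2 .$$
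Since $\nu$ lies between positive constants, we can choose $\xi_1$ so that this and (17) give
$$L(\hat a)\le\psi\big((1+8\xi)\nu\big)<1 .$$

*Step 3: robust error.* Let $z=\mu^\top\hat w$. It is positive because $L(\hat a)<1$. We have $L(\hat a)\ge\psi(J(\hat a)/z^2)$ and $\psi$ is increasing, so $J(\hat a)\le(1+8\xi)\nu z^2$. By (14), with probability at least $1-3\xi$,
$$t\|\hat w\|_\Sigma+r\|\hat w\|\le(1+4\xi)\,\mu^\top\hat w .$$
By (4), the expected robust error at radius $r/(1+4\xi)$ is at most $Q(t/(1+4\xi))+3\xi$. Taking $\xi$ small proves the theorem. ∎

### A.6 Remaining claims

*Upper bound in Theorem 1.* Choose $t<s$ with $Q(t)\le Q(s)+\delta/2$. By (7), we can choose $\epsilon$ so small that $N_{\rm rob}\le1$. Hide the labels of half the sample and apply Theorem 3 with $\delta/2$. ∎

*Proof of Corollary 4.* The lower bound in Theorem 1 forces $N_{\rm std}<n_0/c$. Proposition 1 then gives $N_{\rm rob}\le C\epsilon^2\sqrt{n_0d}$. Apply Theorem 3. ∎

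*Proof of (3).* Here $\kappa=d/s^2-\sigma^2$ and $b_j=s^2\sigma^2/d$. So $D_2=s^4n_0$ and $T\sim d\sigma^2$. Equation (8) gives $R\sim\sqrt d$ and $\tau\sim d(\epsilon^{-2}-1)$. ∎

*Proof of Corollary 5.* First let $\kappa=k^{-a}$ with $1\le k\le d$. Then $b_j\asymp\min\{1,(k/j)^a\}$. Summing gives
$$D_1\asymp\begin{cases}k^ad^{1-a},&a<1,\\ k\log(2d/k),&a=1,\\ k,&a>1,\end{cases}
\qquad
N_{\rm std}\asymp\begin{cases}k^{2a}d^{1-2a},&a<\frac12,\\ k,&a>\frac12.\end{cases}$$
Thus $D_1/N_{\rm std}\asymp G$, and Proposition 1 gives the upper bound. The same proposition shows that the order is attained by a mean along the last eigenvector with $\|\mu\|^2=s^2(\lambda_d+\kappa)$.

The upper bound extends to the other values of $\kappa$. If $\kappa<\lambda_d$, then $D_1\le2D_2$. If $\kappa>1$ and $a>1/2$, then $N_{\rm std}\asymp1$ and $D_1$ is at most its value at $\kappa=1$. If $a<1/2$, the bound is the general one of Proposition 1. ∎
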